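\documentclass[10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Square-Root Law for the Constraint Horizon\\ of Systems That Can Slow Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Model Predictive Control (MPC) that enforces safety over a constraint horizon $T$ and ignores it in the tail of the prediction. Existing optimality estimates compare $T$ with the time needed to reach the goal. For driftless kinematic and mechanical systems whose constraints allow slowing down, we replace that time by a \emph{detour time} $\tau$, the extra cost of constraints and inertia divided by the stage cost. The setting is sampled-data MPC with globally optimal continuous-time plans. We prove three results. First, for position costs that grow with the distance to the goal, sufficient actuation and fast sampling, a horizon $T>\tau/(1-s)^2+8\sigma/s$ gives stability and a suboptimality index arbitrarily close to $s^2$. Here $0<s<1$, and $\sigma^2$ is the weight on acceleration. Second, for single integrators in dimension at least three with an infinite tail, the worst-case ratio of closed-loop to optimal cost under fast sampling is exactly $\frac12+\frac12(1-\sqrt{\tau/T})^{-2}$ if $T>\tau$, and deadlock can occur otherwise. A longer constraint horizon can raise the cost by an arbitrary factor, which refutes the sampled-data form of a recent conjecture. Third, a suitably tuned double integrator with speed, input and barrier constraints reaches its goal in every locally passable environment, even an unbounded one, with $T$ proportional to the obstacle size.
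\end{abstract}

\section{Introduction}
A predictive controller for a robot rarely checks for collisions all the way to the goal. It enforces safety for a short time and prices the remaining journey as if there were no obstacles. Do Nascimento, Wang, Papachristodoulou and Margellos \cite{source} formalized this practice as Model Predictive Control (MPC) with a \emph{constraint horizon}, and asked how closed-loop optimality depends on its length. One expects the required length to be set by the obstacles, whether the goal is ten metres or ten kilometres away. We prove this for systems that can slow down, and determine the price of a short horizon.

\subsection{Related work}
The estimate in \cite{source} extends the relaxed dynamic programming analysis of \cite{GR}. It rests on a bound $\beta$ for the ratio of the value function to the stage cost, and requires about $2\beta\ln\beta$ constrained steps. Sharper estimates are known for MPC without terminal conditions in discrete \cite{GPSW} and continuous time \cite{RA}, for finite-tail costs \cite{KA}, and for general terminal costs \cite{KZG}. Their gap to optimality contracts by a factor of roughly $1-1/\beta$ per step. In navigation, $\beta$ is of the order of the number of steps needed to reach the goal. Hence these estimates improve little over a horizon that is short compared with the journey. It is also conjectured in \cite{source}, from simulations, that a longer constraint horizon lowers the closed-loop cost.

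Safety filters based on Control Barrier Functions (CBFs) can create stable undesired equilibria \cite{RAT}. Barrier constraints have also been imposed along a prediction \cite{ZZS}. Convergence proofs for predictive control among non-convex obstacles typically supply global information: a navigation function \cite{OL}, a shortest-path offset cost \cite{KZSCZ}, or a reference path \cite{LAMD}. Other schemes change the optimization problem to enforce a contraction \cite{Alamir} or to leave local minima \cite{SMA}. The relation between obstacle size, horizon length and local minima is raised as a question in \cite{LAMD}.

Our main tool is a change of speed along a fixed path. This is classical in robotics \cite{Hollerbach}. In weak KAM theory, reparametrization and energy arguments are used to compare value functions with nearby horizons \cite{Fathi,DS}, and we borrow that idea. Our lower bound makes the controller postpone a cost indefinitely, an effect known from economic MPC \cite{MG}. That deeper look-ahead can be harmful is known in heuristic search \cite{BLGL}.

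\subsection{Main contributions}
We analyze the sampled-data version of the scheme in \cite{source}, with no added terminal set or path planner. Plans are continuous-time signals and global minimizers.

First, we give an optimality and stability estimate in which $\beta$ is replaced by a detour time $\tau$ (Theorem~\ref{th:main}). It covers nonlinear driftless systems of first and second order with non-convex constraints. It requires that slowing down preserves safety and that the actuators have a stated margin. The estimate does not degenerate as the sampling period tends to zero.

Second, for single integrators in dimension at least three with radial costs and an infinite tail, we compute the exact worst-case performance under fast sampling (Theorem~\ref{th:exact}). The threshold is $T=\tau$, and the relative loss decays like $\sqrt{\tau/T}$. The same construction disproves the conjectured monotonicity in our setting (Corollary~\ref{cor:mono}).

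Finally, we bound $\tau$ from local geometry for a double integrator with a saturated position cost (Theorem~\ref{th:nav}). A constraint horizon proportional to the obstacle size is then stabilizing in locally passable environments, including unbounded ones, where no finite $\beta$ exists.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states and proves the bounds, Section~\ref{sec:app} applies them to navigation, and Section~\ref{sec:conc} lists open questions.

\section{Systems that can slow down - Problem formulation}\label{sec:form}
Consider the system
\begin{equation}\label{eq:sys}
\dot p=G(p)v,\qquad \dot v=\Gamma(p,v)+u,
\end{equation}
with state $x=(p,v)\in\mathbb R^n\times\mathbb R^m$. The maps $G$ and $\Gamma$ are continuous, $\Gamma$ is a quadratic form in $v$ in each component, and $v^\top\Gamma(p,v)=0$. The stage cost is
\begin{equation}\label{eq:cost}
\ell=\rho(p)^2+|v|^2+\sigma^2|u|^2 .
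\end{equation}
The function $\rho\ge0$ is continuous, vanishes at the origin, and is bounded away from zero outside every neighbourhood of the origin.

The value $\sigma=0$ denotes the \emph{kinematic case}. There the second equation in \eqref{eq:sys} is dropped, the state is $x=p$, the input is $v$, and we put $u=0$ in all formulas. We write $\ell^*(x)=\rho(p)^2+|v|^2$ if $\sigma>0$, and $\ell^*(x)=\rho(p)^2$ if $\sigma=0$.

A \emph{motion} is a solution together with its locally square integrable input. It is \emph{safe} if $(p(t),v(t))\in\mathcal X$ for all $t$ and $u(t)\in\mathcal U(p(t))$ for almost all $t$. A state is safe if it lies in $\mathcal X$ or, in the kinematic case, if $(p,0)\in\mathcal X$.

\begin{assumption}\label{as:slow}
Let $\lambda\in[0,1]$. If $(p,v)\in\mathcal X$, then $(p,\lambda v)\in\mathcal X$. If $u\in\mathcal U(p)$, then $\lambda u\in\mathcal U(p)$. Every $\mathcal U(p)$ contains $\{|u|<\bar u\}$, where $\bar u\in(0,\infty]$.
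\end{assumption}

Let $T>0$ be the constraint horizon and $T+\tilde T$ the prediction horizon, with $\tilde T\in[0,\infty]$. The tail value $W(x)$ is the infimum of $\int_0^{\tilde T}\ell\,dt$ over motions from $x$ that obey $u\in\mathcal U(p)$ but may leave $\mathcal X$. For a motion $\xi$ of duration $S$, let
\[
F(\xi)=\int_0^S\ell\,dt+W(x(S)).
\]
The partially constrained MPC problem is
\begin{equation}\label{eq:mpc}
V_T(x)=\min\{F(\xi):\ \xi\text{ safe on }[0,T],\ x(0)=x\}.
\end{equation}
A minimizer is called an optimal \emph{plan}. The controller executes any optimal plan for a sampling period $\delta\in(0,T]$ and then solves \eqref{eq:mpc} again. We denote by $J_T(x)$ the integral of $\ell$ along the resulting closed loop, and by $V_\infty(x)$ the infimal cost of a safe motion on $[0,\infty)$. Since \eqref{eq:mpc} is a relaxation, $V_T\le V_\infty\le J_T$.

\begin{remark}
The model includes unicycles and double integrators. It also includes fully actuated manipulators with gravity compensation, by taking $v=M(p)^{1/2}\dot p$ for the inertia matrix $M$. Assumption~\ref{as:slow} allows arbitrary obstacles, speed limits, and barrier constraints $h(p)\ge0$, $\dot h\ge-\gamma h$.
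\end{remark}

\begin{remark}
The numbers of constrained and unconstrained steps in \cite{source} correspond to $T/\delta$ and $\tilde T/\delta$. As in \cite{RA}, inputs need not be constant between sampling instants. Our proofs use this freedom.
\end{remark}

\section{Main results}\label{sec:main}
\subsection{Optimality estimation}
We measure plans against a potential $\Phi$, which represents the cost-to-go without obstacles or inertia. Derivative bounds below include absolute continuity along motions.

\begin{assumption}\label{as:pot}
There are constants $\omega>0$, $\kappa\ge1$ and a continuous function $\Phi$, with $0\le\Phi(p)\le W(x)$, such that along every motion
\begin{equation}\label{eq:slopes}
\left|\tfrac{d}{dt}\rho(p)\right|\le\omega|v|,\qquad
\left|\tfrac{d}{dt}\Phi(p)\right|\le2\rho(p)|v|,
\end{equation}
and such that $\Phi(p')<\Phi(p)$ implies $\rho(p')^2\le\kappa\rho(p)^2$.
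\end{assumption}

This assumption does not involve the obstacles. To see when it holds, let $r(p)$ be the infimum of $\int|v|\,dt$ over solutions of $\dot p=G(p)v$ joining $p$ to the origin, and suppose that $r$ is finite and continuous. For $G=I$ we have $r(p)=|p|$. Call the cost \emph{radial} if $\rho=\varrho(r)$ with $\varrho$ nondecreasing and $\omega$-Lipschitz. For a radial cost and $\tilde T=\infty$ we can take
\begin{equation}\label{eq:radial}
\Phi(p)=2\int_0^{r(p)}\varrho(z)\,dz,\qquad\kappa=1.
\end{equation}
Indeed, $\ell\ge2\rho|v|\ge-\dot\Phi$, and $\liminf_{t\to\infty}\Phi=0$ along motions of finite cost. For $\rho=\omega r$ and any $\tilde T$, the scalar Riccati equation gives the choice $\Phi=\omega\tanh(\omega\tilde T)r^2$, again with $\kappa=1$. For $G=I$, $\rho^2=p^\top Qp$ and $\tilde T=\infty$, one can take $\Phi=p^\top Q^{1/2}p$, with $\kappa$ the condition number of $Q^{1/2}$.

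\begin{assumption}\label{as:tau}
There is $\tau\ge0$ such that, for every safe state $x$, the minimum in \eqref{eq:mpc} is attained and
\begin{equation}\label{eq:tau}
V_T(x)\le\Phi(p)+\tau\ell^*(x).
\end{equation}
\end{assumption}

For $\Phi=0$, this is the usual cost controllability condition. With \eqref{eq:radial}, the cost of the journey itself has been subtracted. For example, a single integrator in a region where $\rho=1$ cruises at unit speed. A detour of extra length $w$ then contributes $2w$ to $\tau$, at any distance from the goal. We call $\tau$ the \emph{detour time}.

Put $L=\omega+1/\sigma$ if $\sigma>0$, and $L=\omega$ if $\sigma=0$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:slow}--\ref{as:tau} hold, and let $s\in(0,1)$ satisfy
\begin{equation}\label{eq:horizon}
T-\delta>\frac{\tau}{(1-s)^2}+\frac{8\sigma}{s}.
\end{equation}
If $\sigma>0$, assume also that
\begin{equation}\label{eq:act}
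\kappa(1-s)^2\ell^*(x)<\sigma^2\bar u^2\quad\text{for all safe }x.
\end{equation}
If
\begin{equation}\label{eq:alpha}
\alpha:=1-\kappa(1+L\delta)(1-s^2)>0,
\end{equation}
then $\alpha J_T(x)\le V_T(x)\le V_\infty(x)$ for all safe $x$. The closed loop is safe, and the origin is stable and attracts every safe state.
\end{theorem}

For $\kappa=1$, the index $\alpha$ tends to $s^2$ as $\delta\to0$. Subject to \eqref{eq:act}, a horizon $\tau+O(\sqrt{\sigma\tau}+\sigma)$ is therefore stabilizing under fast sampling. If in addition $\sigma=0$, every $T>\tau$ is stabilizing under fast sampling, with an index approaching $(1-\sqrt{\tau/T})^2$.

The threshold has a simple meaning when $\sigma=0$ and $\Phi=W$. Standing still then costs $\Phi+T\ell^*$. Thus $T>\tau$ says that moving beats standing still by a uniform margin. At a state where standing still is optimal, the controller may stay forever.

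We next show that both the threshold and the square root are sharp. Fix $n\ge3$ and $\omega,\tau>0$. Let $\mathcal C_\tau$ be the class of problems with $\dot p=v$, $\sigma=0$, a radial cost, $\tilde T=\infty$ and $\mathcal X=\mathcal F\times\mathbb R^n$, where $\mathcal F\ni0$ is compact and
\begin{equation}\label{eq:class}
V_\infty\le W+\tau\rho^2\quad\text{on }\mathcal F.
\end{equation}
Here $W$ equals the potential \eqref{eq:radial}, which is attained by moving radially at speed $\rho$. Optimal plans exist by weak compactness. Let $\Psi_\delta(T)$ be the supremum of $J_T(p)/V_\infty(p)$ over $\mathcal C_\tau$, over $p\in\mathcal F\setminus\{0\}$, and over choices of optimal plans.

\begin{theorem}\label{th:exact}
If $T\le\tau$, then $\Psi_\delta(T)=\infty$ for every $\delta$, because deadlock can occur. If $T>\tau$, then
\begin{equation}\label{eq:exact}
\lim_{\delta\to0}\Psi_\delta(T)=\frac12+\frac{1}{2\big(1-\sqrt{\tau/T}\big)^2}.
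\end{equation}
\end{theorem}

The right-hand side is $1+\sqrt{\tau/T}+O(\tau/T)$ for large $T$. A relative loss of at most $\varepsilon$ throughout the class thus takes $T\sim\tau/\varepsilon^2$. On this class, Theorem~\ref{th:main} overestimates the limiting relative loss by exactly a factor of two.

\begin{corollary}\label{cor:mono}
Let $0<T'<T$ and $C<\frac12+\frac12(1-\sqrt{T'/T})^{-2}$. There are $\tau<T'$, a problem in $\mathcal C_\tau$ and a state $p$ such that, for all small $\delta$, both horizons are stabilizing and $J_T(p)>C\,J_{T'}(p)$.
\end{corollary}

The admissible factor $C$ is unbounded as $T'\to T$.

\subsection{Proof of the optimality bound and stability}
The usual argument shifts the previous plan and completes it with a new final piece. We instead stretch the shifted plan until it fills the horizon again. Its end state, and hence its tail, stays the same.

For a motion on $[0,S]$ and a Lipschitz function $\chi:[0,S]\to[0,1]$ with $\chi(0)=\chi(S)=0$, define
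\[
E(\chi)=\int_0^S\!\big[\chi(\rho^2-|v|^2)+2\sigma^2|\dot\chi||u||v|\big]dt.
\]

\begin{lemma}\label{lem:retime}
Let Assumption~\ref{as:slow} hold, let $\xi$ be safe, and let $\sigma|\dot\chi|\le1$ and $\mu>0$. If $\sigma>0$, suppose that $|u|+\mu|\dot\chi||v|<\bar u$ almost everywhere on $\{\dot\chi\ne0\}$. Then there is a safe motion $\tilde\xi$ of duration $S+\mu\int\chi$, with the same initial and final states, such that
\begin{equation}\label{eq:retime}
F(\tilde\xi)\le F(\xi)+\mu E(\chi)+2\mu^2F(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=1+\mu\chi$, and visit $p(t)$ at time $\int_0^t\lambda$. The new velocity is $v/\lambda$, so the state constraint holds. If $\sigma>0$, then, since $\Gamma$ is quadratic, the new input is
\[
\tilde u=\lambda^{-2}\big(u-v\dot\lambda/\lambda\big).
\]
Where $\dot\chi=0$, this is $u/\lambda^2\in\mathcal U(p)$. Elsewhere its norm is less than $\bar u$. The end states are unchanged because $\lambda(0)=\lambda(S)=1$.

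The new running cost is $\int_0^S(\lambda\rho^2+|v|^2/\lambda+\sigma^2\lambda|\tilde u|^2)\,dt$. We have $1/\lambda\le1-\mu\chi+\mu^2$ and
\[
\sigma^2\lambda|\tilde u|^2\le\sigma^2|u|^2+2\mu\sigma^2|\dot\chi||u||v|+\mu^2|v|^2 .
\]
Together with $\int|v|^2\le F(\xi)$, these give \eqref{eq:retime}.
\end{proof}

Define the \emph{excess} of a motion by
\[
D(\xi)=\int_0^S\ell\,dt+\Phi(p(S))-\Phi(p(0)).
\]
It is additive under concatenation, and \eqref{eq:slopes} gives
\begin{equation}\label{eq:excess}
D(\xi)\ge\int_0^S\big[(\rho-|v|)^2+\sigma^2|u|^2\big]dt\ge0.
\end{equation}
The next lemma is the key step. A motion with small excess can be stretched cheaply, and the stretch factor only has to vary while the input is small.

\begin{lemma}\label{lem:cheap}
Let Assumption~\ref{as:pot} hold. Let $s\in(0,1)$, $b>2\sigma/s$ and $\bar\rho\ge\sqrt\kappa\,\rho(p(0))$, and put
\[
a=(1-s)^2\bar\rho^2,\qquad e=(1-s^2)\bar\rho^2 .
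\]
If $D(\xi)<a(S-4b)$, then there is $\chi$ as above with
\[
|\dot\chi|\le1/b,\qquad \textstyle\int\chi\ge b,\qquad E(\chi)\le e\int\chi,
\]
and with $\sigma^2|u|^2\le a$ almost everywhere on $\{\dot\chi\ne0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:excess}, $a>0$. Let $t_1$ be the last time at which $\Phi(p(t))\ge\Phi(p(0))$. Then $\rho\le\bar\rho$ on $(t_1,S]$. Define
\[
f=\begin{cases}\ell&\text{on }[0,t_1],\\
(\rho-|v|)^2+\sigma^2|u|^2&\text{on }(t_1,S].\end{cases}
\]
The choice of $t_1$ and \eqref{eq:excess} give $\int_0^Sf\le D(\xi)$. Hence one of these two intervals, call it $I$, satisfies
\begin{equation}\label{eq:window}
\textstyle\int_If<a(|I|-2b).
\end{equation}
Let $Z=\{t\in I:\sigma^2|u|^2\le a\}$. Since $f\ge a$ on $I\setminus Z$, \eqref{eq:window} implies $|Z|>2b$. With $z(t)=|Z\cap[0,t]|$, set
\[
\chi(t)=\min\{1,\ z(t)/b,\ (|Z|-z(t))/b\}
\]
and $R=\{t\in Z:\chi(t)<1\}$. Then $\chi$ vanishes outside $I$ and at $0$ and $S$. Almost everywhere, $|\dot\chi|$ equals $1/b$ on $R$ and $0$ elsewhere. Moreover, $|R|=2b$, $\int_R\chi=b$, and
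\begin{equation}\label{eq:off}
\sigma^2|u|^2\ge(1-\chi)a\quad\text{on }I\setminus R.
\end{equation}
It remains to prove $\int_Ig\le0$, where
\[
g=\chi(\rho^2-|v|^2-e)+2\sigma^2|\dot\chi||u||v|.
\]

\emph{Case $I=[0,t_1]$.} On $I\setminus R$, the inequality $e\ge a$ and \eqref{eq:off} give $g\le\rho^2-\chi a\le f-a$. On $R$, the inequality $b\ge\sigma$ gives $g\le\rho^2+2\sigma|u||v|\le f$. Thus $\int_Ig<0$ by \eqref{eq:window}.

\emph{Case $I=(t_1,S]$.} Put $\nu=(1-s)/s$. Expanding both sides verifies the identity
\begin{align*}
\nu(\rho^2-|v|^2-e)={}&(\rho-|v|)^2-a-\tfrac1s(s\rho-|v|)^2\\
&-\tfrac1s(1-s)^2(\bar\rho^2-\rho^2).
\end{align*}
Let $\zeta=(|v|-\bar\rho)_+$. Since $\rho\le\bar\rho$, both $(\rho-|v|)^2$ and $(s\rho-|v|)^2/s$ are at least $\zeta^2$. Therefore
\[
\nu\chi(\rho^2-|v|^2-e)\le(\rho-|v|)^2-\chi a-\zeta^2 .
\]
On $I\setminus R$, this and \eqref{eq:off} give $\nu g\le f-a$. On $R$, we use $2\nu\sigma/b\le1-s$ and $|v|^2\le2\bar\rho^2+2\zeta^2$ to get
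\begin{align*}
2\nu\sigma^2|\dot\chi||u||v|&\le\sigma^2|u|^2+\tfrac14(1-s)^2|v|^2\\
&\le\sigma^2|u|^2+\tfrac a2+\zeta^2 .
\end{align*}
So $\nu g\le f+a(\frac12-\chi)$ on $R$. The last term integrates to zero over $R$, and \eqref{eq:window} again yields $\int_Ig<0$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let Assumptions~\ref{as:slow}--\ref{as:tau} and \eqref{eq:horizon} hold, and also \eqref{eq:act} if $\sigma>0$. Every safe motion $\xi_0$ of duration $T-\delta$ from a state $y$ satisfies
\[
V_T(y)\le F(\xi_0)+\delta\kappa(1-s^2)\ell^*(y).
\]
\end{lemma}

\begin{proof}
Set $\bar\rho^2=\kappa\ell^*(y)$ and $4b=T-\delta-\tau/(1-s)^2$, so that $b>2\sigma/s$. Let $a,e$ be as in Lemma~\ref{lem:cheap}. Suppose that $F(\xi_0)+\delta e+\varepsilon<V_T(y)$ for some $\varepsilon>0$. For a large integer $N$, we construct safe motions $\xi_j$ from $y$, of duration $S_j=T-\delta+j\delta/N$, with
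\begin{equation}\label{eq:induct}
F(\xi_j)\le F(\xi_0)+j(\delta e+\varepsilon)/N,\quad 0\le j\le N.
\end{equation}
For $j=N$ this contradicts the definition of $V_T(y)$.

Given $\xi_j$, we have $F(\xi_j)<V_T(y)$. By $\Phi\le W$ and \eqref{eq:tau},
\[
D(\xi_j)<\tau\ell^*(y)\le\tau\bar\rho^2\le a(S_j-4b).
\]
Take $\chi$ from Lemma~\ref{lem:cheap} and $\mu=\delta/(N\int\chi)\le\delta/(Nb)$.

If $\sigma>0$, then $\frac d{dt}|v|^2=2v^\top u\le\ell/\sigma$, so $|v|^2\le\ell^*(y)+V_T(y)/\sigma$ along $\xi_j$. On $\{\dot\chi\ne0\}$ we have $|u|\le\sqrt a/\sigma<\bar u$, by \eqref{eq:act}. Hence the input condition of Lemma~\ref{lem:retime} holds for all $N$ above a threshold independent of $j$. For $\sigma=0$ there is no such condition.

Lemma~\ref{lem:retime} now gives $\xi_{j+1}$, with
\[
F(\xi_{j+1})\le F(\xi_j)+\frac{\delta e}{N}+\frac{2\delta^2V_T(y)}{N^2b^2}.
\]
For large $N$ the last term is at most $\varepsilon/N$, proving \eqref{eq:induct}.
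\end{proof}

Theorem~\ref{th:main} now follows by relaxed dynamic programming.

\begin{proof}
Let $x^+$ be the state at time $\delta$ of an optimal plan from $x$. It is safe, so the closed loop is well defined. Lemma~\ref{lem:extend}, applied to the rest of the plan, gives
\begin{equation}\label{eq:step}
V_T(x^+)\le V_T(x)-\int_0^\delta\!\ell\,dt+\delta\kappa(1-s^2)\ell^*(x^+).
\end{equation}
Along every motion, $|\frac d{dt}\ell^*|\le L\ell$. Since $\ell^*\le\ell$, it follows that $\delta\ell^*(x^+)\le(1+L\delta)\int_0^\delta\ell\,dt$. Thus
\[
V_T(x^+)\le V_T(x)-\alpha\int_0^\delta\ell\,dt,
\]
and summation gives $\alpha J_T\le V_T$.

Along the closed loop, $\ell^*$ and its derivative are integrable. Hence $\ell^*\to0$ and $x(t)\to0$. Finally,
\[
\sup_t\ell^*(x(t))\le\ell^*(x)+L\big(\Phi(p)+\tau\ell^*(x)\big)/\alpha .
\]
The right-hand side tends to zero with $x$, because $\Phi(0)\le W(0)=0$. This proves stability.
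\end{proof}

\subsection{Proof of sharpness and non-monotonicity}
We first prove Theorem~\ref{th:exact}. The extremal environment is a slanted road with many exits, each leading to a short detour. By always choosing a later exit, the controller keeps the detour beyond its constraint horizon.

\begin{proof}
\emph{Upper bound.} Let $T>\tau$ and $0<s<s_0:=1-\sqrt{\tau/T}$. For small $\delta$, Theorem~\ref{th:main} applies, so $J:=J_T(p_0)$ is finite. Let $p_k$ be the sampled closed-loop states and $\Sigma=\delta\sum_{k\ge0}\rho(p_k)^2$. From \eqref{eq:step} and $|\frac d{dt}\rho^2|\le\omega\ell$,
\begin{align}
J&\le V_T(p_0)+(1-s^2)\Sigma,\label{eq:u1}\\
\Sigma&\le\textstyle\int_0^\infty\rho^2dt+\omega\delta J.\label{eq:u2}
\end{align}
If $p_k\ne0$, Lemma~\ref{lem:cheap} applies to the optimal plan from $p_k$, with $\bar\rho=\rho(p_k)$ and small $b$. Retime this plan with
\[
\lambda=1+\mu\big(\chi/{\textstyle\int\chi}-\mathbf 1_{[0,\delta]}/\delta\big).
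\]
For small $\mu$ this preserves duration and safety, since there is no speed limit. The running cost becomes $\int(\lambda\rho^2+|v|^2/\lambda)\,dt$, and its derivative at $\mu=0$ must vanish. Therefore
\[
\int_0^\delta(\rho^2-|v|^2)\,dt=\frac{\delta E(\chi)}{\int\chi}\le\delta(1-s^2)\rho(p_k)^2 .
\]
The resulting inequality is trivial if $p_k=0$. Summing gives $2\int_0^\infty\rho^2dt\le J+(1-s^2)\Sigma$. With \eqref{eq:u2}, we get $(1+s^2)\Sigma\le(1+2\omega\delta)J$. Then \eqref{eq:u1} yields
\[
\Big(1-\frac{1-s^2}{1+s^2}(1+2\omega\delta)\Big)J\le V_\infty(p_0).
\]
Letting $\delta\to0$ and then $s\uparrow s_0$ proves the upper bound.

\emph{The environment.} We work in $\mathbb R^3\subset\mathbb R^n$, with $\rho=\min\{1,\omega|p|\}$. Fix $c\in(s_0,1)$. Since $T(1-c)^2<\tau$, we can choose $z_0\in(0,cT)$ and $w>0$ with
\[
D_0:=T(1-c)^2+2(1-c)z_0<2w<\tau .
\]
Put $H=cT-z_0$. Let $\eta>0$ satisfy $2w+2\eta\le\tau$ and $D_0+\eta^2/T<2w$.

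The \emph{spine} is a logarithmic spiral in the plane $p_3=0$, running from radius $R_1$ to radius $R_0$. On it, $|p|$ decreases by $c$ per unit length. It carries junctions at spacing $\eta$, including both ends. A \emph{lane} starts at each junction. It runs radially inward for a length $H$, then along a meridian at constant radius for a length $w$ (the \emph{arc}), and then radially to the origin. Let $\mathcal F$ be the union of the spine and the lanes.

Choose $R_0>1/\omega+3T$ so large that successive turns of the spine are more than $H$ apart and the arcs stay away from the poles. By avoiding countably many values of $R_0$, we can give all junctions distinct azimuths. Then $\mathcal F\cap\{|p|\ge1/\omega\}$ is a tree.

On the final rays, $V_\infty=W$. From any other point, where $\rho=1$, follow the current or next lane at speed $\rho$. This has excess at most $2\eta+2w$, so \eqref{eq:class} holds.

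\emph{Optimal plans.} Consider an optimal plan that does not start on a final ray. Its excess is at most $\tau<T$. It cannot reach $|p|=1/\omega$: covering a length $2T$ within time $T$, while $\rho=1$, has excess at least $T$ by \eqref{eq:excess}. By the Cauchy--Schwarz inequality, the plan therefore follows a simple path in the tree at constant speed. If this path has length $\Lambda$ and decreases $|p|$ by $P$, then
\begin{equation}\label{eq:flat}
D=T+\frac{\Lambda^2}T-2P=\frac{(\Lambda-T)^2}T+2(\Lambda-P).
\end{equation}
In particular, a path that crosses a whole arc has $D\ge2w$.

Now start on the spine, at least $z_0+\eta$ from its inner end. A path that does not cross a whole arc covers a signed inward distance $z$ on the spine and then a distance $y\ge0$ in a lane. Thus $\Lambda=|z|+y$ and $P=cz+\min\{y,H\}$, and \eqref{eq:flat} becomes
\begin{align*}
D={}&D_0+(\Lambda-cT)^2/T+2c(|z|-z)\\
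&+2c(y-H)_++2(1-c)(H-y)_+ .
\end{align*}
Taking a junction with $z\in[z_0,z_0+\eta]$, and $y=H$, gives $D\le D_0+\eta^2/T<2w$. So every optimal plan is of this form, and each of its terms after $D_0$ is at most $\eta^2/T$. Its speed is within $\eta/T$ of $c$, and $z\to z_0$ as $\eta\to0$, uniformly in the starting point.

\emph{Lower bound.} Take $\eta<cT$ so small that $z\ge z_0/2$ and $c':=c+\eta/T\le1$. For $\delta\le z_0/2$, the closed loop from the outer end then follows the spine until it is within $z_0+\eta$ of the inner end. Each unit of length costs at least $c'+1/c'$. As $R_1\to\infty$,
\begin{equation}\label{eq:long}
J_T\ge\frac{R_1}{c}\Big(c'+\frac1{c'}\Big)-O(1),
\end{equation}
while $V_\infty=2R_1+O(1)$. Letting $R_1\to\infty$ and then $\eta\to0$ gives $\Psi_\delta(T)\ge(1+c^2)/(2c^2)$ for all $\delta\le z_0/2$. Since $c>s_0$ was arbitrary, \eqref{eq:exact} follows.

\emph{Deadlock.} For $T\le\tau$, let $\mathcal F$ consist of one arc of length $\tau/2$ in $\{\rho=1\}$ and its final ray. Then \eqref{eq:class} holds. From the free end of the arc, standing still has excess $T$. Any other plan within the arc has larger excess, and a plan that crosses it has excess at least $\tau$. Thus standing still is optimal.
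\end{proof}

The same environment proves Corollary~\ref{cor:mono}.

\begin{proof}
Choose $\tau<T'$, $c$ and $\eta$ so that $(c'+1/c')/(2c)>C$, with $z_0$ so small that $H>cT'$. Both horizons are stabilizing for small $\delta$, by Theorem~\ref{th:main}. Start at the outer junction. In view of \eqref{eq:long}, it suffices to show that $J_{T'}=2R_1+O(1)$.

Consider an optimal plan for horizon $T'$, starting at distance $y_0\le H+w$ along the first lane. Formula \eqref{eq:flat} holds with $T'$ in place of $T$. It shows that $P>0$ and that the speed lies in $[1-\sqrt{\tau/T'},2]$. We claim that the plan moves forward in its lane.

Otherwise, since $P>0$, it returns to the junction and covers a further length $\Lambda'>0$, beginning on the spine. If it then crosses a whole arc, $P<\Lambda-w$, and the forward path of the same length is better. If it does not, put $y_1=\min\{y_0,H\}$. Then
\[
P+y_1<\Lambda',\qquad P+y_1\le c\Lambda'+(1-c)H .
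\]
Let $y_2=\min\{\Lambda',H\}\ge y_1$. The plan has excess strictly greater than
\[
T'+y_2^2/T'-2(y_2-y_1).
\]
For $\Lambda'\le H$ this follows from the first inequality. For $\Lambda'>H$ it follows from the second, since $t^2/T'-2ct$ increases for $t\ge H$. The forward path of length $y_2-y_1$ has at most the displayed excess. This contradiction proves the claim.

The closed loop thus passes the arc at a cost bounded independently of $R_1$ and $\delta$. On the final ray optimal plans have zero excess, so the remaining cost is $W=2R_1+O(1)$.
\end{proof}

\begin{remark}
Assumption~\ref{as:slow} cannot be dropped from Theorem~\ref{th:main}. Make the spine a large circle and take $H=T-z_0$. Replace each arc by a curve of length $z_0$ on which $|p|$ increases at rate $1/2$, and force forward motion at unit speed before the final rays. A plan that leaves the circle after a distance $z$ has excess $2z+3(z_0-z)_+$. Optimal plans therefore have $z\ge z_0-2\eta$. For $\delta\le z_0-2\eta$ the system circles forever, although $\tau=3z_0+2\eta$ can be arbitrarily small compared with $T$.
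\end{remark}

\section{Application: Safe Navigation Without a Global Planner}\label{sec:app}
We now bound the detour time offline, using only local geometry.

\subsection{Barrier constraints}
Consider the double integrator $\ddot p=u$ in $\mathbb R^n$, with $|u|\le\bar u<\infty$, in a closed free space $\mathcal F$. For $\bar v,\gamma>0$, let
\begin{equation}\label{eq:cbf}
\mathcal X=\{(p,v):|v|\le\bar v,\ [p,p+v/\gamma]\subset\mathcal F\},
\end{equation}
where $[\cdot,\cdot]$ denotes a segment. If $\mathcal F=\{h\ge0\}$ with $h$ affine, the segment condition is the CBF constraint $h\ge0$, $\dot h\ge-\gamma h$. This is the continuous-time form of the constraints simulated in \cite{source}. The set \eqref{eq:cbf} satisfies Assumption~\ref{as:slow} for every $\mathcal F$.

We take $\tilde T=\infty$ and $\rho=\min\{1,\omega|p|\}$, so that the preferred cruising speed is one. The design parameters $\gamma$ and $\sigma$ are chosen such that
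\begin{equation}\label{eq:tuning}
\gamma\bar v\le\bar u,\qquad\sigma\bar u\ge\sqrt{1+\bar v^2}.
\end{equation}

\begin{definition}
Let $K\in\mathbb N$ and $d\ge1$. Let $B$ be the closed ball of radius $1/\omega+\bar v/\gamma+d$ about the origin. The set $\mathcal F$ is \emph{$(K,d)$-passable} if $B\subset\mathcal F$ and every $p\in\mathcal F\setminus B$ admits points $p_0=p,p_1,\dots,p_K$ with $|p_K|\le|p|-d$ and
\[
|p_{i+1}-p_i|\le d,\qquad[p_i,2p_{i+1}-p_i]\subset\mathcal F .
\]
\end{definition}

Thus one can always get closer to the goal by a distance $d$ in $K$ straight moves, each with room to overshoot. The length $d$ represents the obstacle size and $K$ the complexity of their shape. The condition permits non-convex pockets, infinitely many obstacles, and an unbounded workspace.

\subsection{A horizon proportional to the obstacle size}
\begin{theorem}\label{th:nav}
Consider the double integrator above under \eqref{eq:tuning}. There are $C_0,\delta_0,\alpha_0>0$, depending only on $K,\bar u,\bar v,\gamma,\sigma,\omega$, with the following property. If $\mathcal F$ is $(K,d)$-passable, $T\ge C_0d$ and $\delta\le\delta_0$, then the closed loop is safe, the origin is stable and attracts all of $\mathcal X$, and $\alpha_0J_T\le V_\infty$ on $\mathcal X$.
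\end{theorem}

\begin{proof}
Use the potential \eqref{eq:radial}, so that $\kappa=1$. Below, $C$ denotes constants that depend only on the listed parameters. We verify \eqref{eq:tau} with three safe manoeuvres.

\emph{Braking.} Apply $u=-\gamma v(0)$ for a time $1/\gamma$. Both $p$ and $p+v/\gamma$ remain in the initial segment of \eqref{eq:cbf}, and the system comes to rest. Cost and excess are at most $C\ell^*(x)\le C(1+\bar v^2)$.

\emph{Passing.} Traverse an edge of length $l$ from rest to rest in time $t_0$, with constant acceleration followed by equal deceleration. Then $|v|\le2l/t_0$, $|u|=4l/t_0^2$ and
\[
\int(|v|^2+\sigma^2|u|^2)\,dt=\frac{4l^2}{3t_0}+\frac{16\sigma^2l^2}{t_0^3}.
\]
If $t_0\ge2/\gamma$, the point $p+v/\gamma$ stays in the doubled edge. Take $t_0=Md$ for a large constant $M>1$. For $l\le d$, the speed and input bounds then hold, and the integral is at most $d/K$. Following a whole polygon from outside $B$ takes time $KMd$ and lowers $\Phi$ by at least $2d$. Since $\rho\le1$, the excess is at most
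\[
KMd+d-2d=\theta KMd,\qquad\theta:=1-\frac1{KM}.
\]

\emph{Homing.} From rest at $p\in B$, go to the origin along one edge in time $M\max\{1,|p|\}$, and stay there. The doubled edge lies in $B$. The cost is at most $Cd$. If $|p|\le1/\omega+\bar v/\gamma$, it is at most $C\rho(p)^2$.

Now brake, pass repeatedly until a polygon ends in $B$, and home. By \eqref{eq:excess}, the excess up to time $T$ is at most the excess at the end of the manoeuvre then in progress. It is therefore at most $\theta T+Cd$. Also, $W\le\Phi+C$ when $|v|\le\bar v$. Indeed, the tail can brake and then travel straight to the origin, cruising at unit speed, at a cost of at most $2|p|+C$, while $\Phi\ge2|p|-1/\omega$. Hence
\[
V_T(x)\le\Phi(p)+\theta T+Cd .
\]
If $|p|\ge1/\omega$, then $\ell^*(x)\ge1$. If $|p|<1/\omega$, braking and homing give $V_T\le V_\infty\le C\ell^*$. In both cases \eqref{eq:tau} holds with $\tau=\theta T+Cd$. Minimizers exist because $\mathcal X$ is closed, the inputs lie in a closed ball, and the cost over the whole prediction is weakly lower semicontinuous.

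Choose $s$ with $(1-s)^2=(1+\theta)/2>\theta$. Then \eqref{eq:horizon} holds for $\delta\le1$ and $T\ge C_0d$, with $C_0$ large. Condition \eqref{eq:act} follows from \eqref{eq:tuning}, and \eqref{eq:alpha} gives $\alpha\ge s^2/2$ for small $\delta$. Theorem~\ref{th:main} completes the proof.
\end{proof}

The controller only uses the obstacles within distance $\bar v(T+1/\gamma)$ of the robot. If $\mathcal F$ is unbounded, so is $V_T/\ell^*\ge\Phi/(1+\bar v^2)$. Estimates that need a uniform cost controllability constant are then unavailable at any horizon.

\section{Conclusion}\label{sec:conc}
For the systems considered here, the required constraint horizon is governed by the detour time. We proved this with an explicit optimality index, found the exact worst case for single integrators, and showed that enforcing more constraints can increase the closed-loop cost by any factor.

The analysis assumes global minimizers and continuous-time plans. Local solvers and piecewise constant inputs remain to be treated. The extremal environments are non-convex networks of zero-width corridors with a saturated position cost. We have not determined the exact worst case with inertia, or whether monotonicity holds for convex safe sets.

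\end{document}
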